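# How Long Does It Take to Learn to Coordinate? A Share-and-Split Algorithm and the Optimal Learning Curve of Heterogeneous Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial parameter sharing is widely used in cooperative multi-agent reinforcement learning (MARL), but existing guarantees do not say what should be shared or how many samples sharing saves. We answer both questions for Markov games in which $N$ agents with hidden types interact through a smooth function of an aggregate. For every such game, we determine the best return that any algorithm can reach with $N^\alpha$ samples as $N\to\infty$. As a function of $\alpha$, this return is a staircase that rises only at integers. Each stair is the value of an explicit class of partially personalized policies. A model-free algorithm, which starts from full sharing and separates agents whose policy gradients disagree, reaches every stair. No algorithm is faster by more than logarithmic factors, even if it is centralized and knows the reward and transition functions. As consequences, difference rewards save exactly a factor $N^2$, up to logarithms, whenever personalization is needed, and partial sharing can save a superpolynomial factor over independent learning.

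## 1 Introduction

In cooperative MARL, a team tries to maximize a common return. When the agents are similar, it is natural to let them share policy parameters. When they differ, some parameters must be personal. Zeng, Chen, Garcia and Hong [1] formalized this compromise in their coordinated actor-critic (CAC) algorithm. In their experiments, CAC reaches efficient equilibria faster and more often than methods without sharing. Their theorem, however, gives the same $\mathcal O(\epsilon^{-5/2})$ stationarity guarantee with and without sharing, and it takes the division into shared and personal parameters as given.

This leaves three questions. Which agents should share a policy, when their differences are not known in advance? How many samples does a globally good policy require? How much of that cost does sharing remove?

**Related Works.** One line of work studies convergence of decentralized actor-critic methods [2, 3, 4], reaching $\tilde{\mathcal O}(\epsilon^{-2})$ samples for stationarity. Shared representations with personal heads are analyzed in [5]. Stationarity does not control the quality of the equilibrium. For efficient equilibria, [6] gives asymptotic selection results, and [7] gives time bounds that are exponential in $N$ in general and polynomial for interchangeable agents.

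A second line concerns what to share. Full sharing is lossless in homogeneous games [8] and can be very costly in others [9]. Practical methods cluster the agents [10, 11] or relax sharing during training [12, 13]; gradient conflict guides this relaxation in [12]. Mean-field guarantees cover agents with known classes [14]. Bandit guarantees for unknown interactions [15, 16] rely on sparsity.

The closest mathematical precedents lie outside MARL. The rate $N^k$ for an $N$-dimensional bandit with a monomial link of degree $k$ is known [17, 18], and it corresponds to our simplest example. Our recursion on subspaces is inspired by the information exponent [19] and by staircase phenomena in multi-index regression [20, 21]. The barriers in regression concern particular classes of algorithms, whereas ours hold for all algorithms. The proofs also use the noisy power method [22] and the energy increment argument of [23].

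**Our Contributions.** We characterize the optimal learning curve of each smooth aggregative team, rather than the worst case over a class. The type distribution may be continuous, the interactions may have any order, and no concavity or gradient domination is assumed.

- We define a chain of sharing patterns with values $V_{-1}\le V_0\le V_1\le\cdots$, where $V_{-1}$ is the value of full sharing.
- We give an algorithm that attains $V_j$ with $\tilde{\mathcal O}(N^{c+j})$ samples for $j\geq 0$, where $c\in\{0,1,2\}$ describes the feedback.
- We prove that no algorithm exceeds $V_j$ with fewer than $\tilde\Omega(N^{c+j+1})$ samples.
- We obtain the corresponding curve for learners that cannot use common action labels. Comparing the two curves quantifies the benefit of sharing in each game.

To our knowledge, these are the first matching, game-by-game bounds for learning to coordinate agents of unknown types.

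## 2 Preliminaries

There are $N$ agents, a finite set $\mathcal S$ of publicly observed states, and a discount factor $\gamma\in[0,1)$. Each agent chooses an action in $\{0,1,\dots,m\}$, where $0$ is an idle action.

Agent $i$ has a *type* $\Phi_i=[\phi_i(1),\dots,\phi_i(m)]\in\mathbb R^{d\times m}$, and we set $\phi_i(0)=0$. Types are drawn once and are hidden, even from their owners. A joint action $\boldsymbol a$ produces the unobserved aggregate
$$z(\boldsymbol a)=\frac1N\sum_{i=1}^N\phi_i(a_i).$$
In state $s$, the team produces the output vector $f_s(z(\boldsymbol a))\in\mathbb R^q$. Its first coordinate is the team reward, and the next state is drawn from $P(\cdot\mid s,f_s(z(\boldsymbol a)))$. For instance, one-hot features of (class, action) pairs give a multi-class mean-field team. We write $J(\pi)$ for the discounted return of a joint policy $\pi$ from a fixed initial distribution, given the types.

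**Assumption 1 (Types).** The $\Phi_i$ are i.i.d. with law $\nu$, their columns have norm at most $1$, and $\mathbb E[\Phi\Phi^T]\succ0$.

The last condition is without loss of generality, by restricting to the span of the features.

**Assumption 2 (Smoothness and Recurrence).** Each $f_s$ is $C^\infty$ on $\mathbb R^d$. Each function $P(s'\mid s,\cdot)$ is Lipschitz, and is either identically zero or bounded away from zero. The nonzero pairs $(s,s')$ form a strongly connected graph.

The *game* $(\nu,f,P,\gamma)$ is fixed while $N$ grows. "With high probability" (whp) means with probability tending to one as $N\to\infty$.

We consider three levels of feedback. All noises are independent of each other and of the transitions.

- **$c=2$ (one team signal).** The team observes $f_s(z)+\mathcal N(0,I)$.
- **$c=1$ (averaged signals).** The team observes $f_s(z)+\mathcal N(0,I/N)$. This is the average of $N$ local signals with independent unit noise. The critics of [1, 2] estimate such an average.
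- **$c=0$ (difference rewards [24]).** In addition to the averaged signal, agent $i$ observes its own contribution $N[f_s(z)-f_s(z-\phi_i(a_i)/N)]+\mathcal N(0,I)$.

A *learner* interacts with the game along one trajectory and returns a stationary joint policy $\hat\pi$. A *sample* is one step of that trajectory.

## 3 The Proposed Share-and-Split Algorithm

### 3.1 The Proposed Formulation

We identify a local mixed action with a point of $\Delta=\{p\in\mathbb R_+^m:\sum_a p(a)\le1\}$. The remaining probability goes to the idle action.

A *sharing pattern* is a subspace $U\subseteq\mathbb R^d$, with orthogonal projection $P_U$. Under this pattern, the personal parameter of agent $i$ is $P_U\Phi_i$, and the map from personal parameters to actions is shared. The aggregates that a large team can produce in this way form the set
$$Z(U)=\big\{\mathbb E[\Phi\,\pi(P_U\Phi)]\ :\ \pi\text{ measurable with values in }\Delta\big\}.$$
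This set is compact and convex, contains $0$, and increases with $U$.

Let $V(U)$ be the optimal return of the Markov decision process with action set $Z(U)$, reward given by the first coordinate of $f_s(z)$, and transitions $P(\cdot\mid s,f_s(z))$. Full sharing is $U=\{0\}$. At the other extreme, $V^*:=V(\mathbb R^d)$ is the limit of the optimal $N$-agent return (Appendix D).

Next we describe the directions that can be discovered near a point $z$. For $j\ge0$, let
$$\mathcal J_j(z)=\operatorname{span}\big\{\nabla\big(D^lf[v_1,\dots,v_l]\big)(z)\ :\ 0\le l\le j+1\big\}.$$
Here $f$ ranges over the coordinates of all the $f_s$, and $D^lf[v_1,\dots,v_l]$ is the mixed derivative along arbitrary unit vectors. Thus $\mathcal J_j$ involves derivatives of orders $1$ to $j+2$. Consider the recursion
$$U^0=\{0\},\qquad U^{k+1}=\operatorname{span}\bigcup_{z\in Z(U^k)}\mathcal J_j(z).\tag{1}$$
New directions allow new policies, and new policies may reveal further directions. The sequence increases, so it stabilizes within $d$ steps. Call its limit $U_j$, and put $U_{-1}=\{0\}$. The *staircase* of the game is
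$$V_j:=V(U_j),\qquad V_{-1}\le V_0\le V_1\le\cdots\le V^*.$$

### 3.2 The Proposed Algorithm

The algorithm takes a level $j\ge-1$ and an integer resolution $\kappa\ge m+1$. It does not know $\nu$, $f$, $P$ or $d$. To sample at a state $s$, the agents idle until $s$ is visited.

All communication consists of averages over the team or over a class of agents, which we treat as exact. In the federated setting of [1], an average takes one exchange with the server. On the time-varying graphs of [1], it can be computed by relaying values. We count samples and not messages.

**Sharing.** If $j\geq1$, reserve $j$ disjoint *probe groups* of $n_0=\lfloor N/\log N\rfloor$ agents each. The other agents are *active*, and they are partitioned into classes.

A profile $p=(p_i)$ of the active agents is *shared* if it is constant on classes. It is a *grid policy* if, in addition, all $m+1$ action probabilities are positive multiples of $1/\kappa$. For a vector $y=(y_i)$ with blocks $y_i\in\mathbb R^m$, let $Ry$ subtract from each block its class average, and let $\|y\|_N=\|y\|_2/\sqrt N$.

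**Policy Evaluation.** The probes let the active agents play against a derivative of the game. Fix a state $s$, a coordinate $f$ of $f_s$, and an order $0\le l\le j$.

Each agent in the first $l$ probe groups draws two independent uniform actions $a_i^0,a_i^1$. The other probes idle. For $b\in\{0,1\}^l$, let $\xi_b$ be the probes' contribution to the aggregate when group $k$ plays its actions $a_i^{b_k}$. With $\sigma=N/\sqrt{n_0}$, define the *derived output*
$$g(z)=\sigma^l\sum_{b\in\{0,1\}^l}(-1)^{l-|b|}f(z+\xi_b).\tag{2}$$
Hold the active agents' actions $\boldsymbol a$ fixed for $2^l$ visits to $s$, and combine the observations as in (2). This gives an unbiased observation $\hat g(\boldsymbol a)$ of $g$ at the active agents' aggregate. When $c=0$, it also gives an unbiased observation $\hat d_i(\boldsymbol a)$ of each active agent's difference reward for $g$.

To estimate the policy gradient of $g$ at a profile $p$, draw $\boldsymbol a,\boldsymbol a'$ independently from $p$. For each active agent $i$ and each action $a\geq1$, form
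$$
\begin{cases}
N\big(\hat g(\boldsymbol a)-\hat g(\boldsymbol a')\big)\Big(\dfrac{1\{a_i=a\}}{p_i(a)}-\dfrac{1\{a_i=0\}}{p_i(0)}\Big)&\text{if }c\in\{1,2\},\\[3mm]
\hat d_i(\boldsymbol a)\,\dfrac{1\{a_i=a\}}{p_i(a)}&\text{if }c=0.
\end{cases}\tag{3}
$$
Let $Y(p)$ be the average of $\lceil N^c\sigma^{2l}\log^2N\rceil$ independent copies of this vector, all with the same $g$.

**Policy Optimization.** A class is split when its members disagree about the gradient. To expose disagreement, the agents take personal gradient steps away from the shared policy.

> **Algorithm 1: Share-and-Split (SAS).** Set $\delta=\kappa^{-5}$.
>
> 1. Put all active agents in one class.
> 2. **Sweep.** For every state $s$, coordinate $f$ of $f_s$, order $0\le l\le j$ and grid policy $p$, run the test below $\lceil\log N\rceil$ times. After a split, start a new sweep. Go to step 3 after a sweep without a split, or after $\kappa^{13}$ splits.
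> 3. **Plan.** With the probes idle, play every grid policy $\lceil\log N\rceil$ times at every state. Return an optimal policy of the empirical decision process whose actions are the grid policies.
>
> **Test.**
>
> (a) Draw a fresh derived output $g$ and compute $Y_*=Y(p)$. Set $y_0=R\zeta/(4m\kappa)$, where $\zeta$ has independent uniform signs.
>
> (b) For $t=0,\dots,\lceil\log_2N\rceil$: abandon the test if $\|y_t\|_\infty>1/(2m\kappa)$. Otherwise compute $Y_t=Y(p+y_t)$ and set $y_{t+1}=\kappa R(Y_t-Y_*)$.
>
> (c) As soon as an estimate $Y$ satisfies $\|Y\|_\infty\le\kappa$ and $\|RY\|_N>\delta$, *split* and end the test. Two agents of a class stay together only if their blocks of $Y$ lie in the same cell of a fixed cubic grid of side $\delta/(4\sqrt m)$.

The output is partially personalized in the sense of [1]. The personal parameter is a class label, and the shared parameter is a table of mixed actions indexed by states and labels. The number of labels is bounded independently of $N$.

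## 4 Theoretical Results

Assumptions 1 and 2 are in force throughout, and $c\in\{0,1,2\}$ is arbitrary. The first result, proved in Appendix B, shows that SAS reaches every stair.

**Proposition 1.** *For every $j\ge-1$ and $\epsilon>0$ there is $\kappa_0$ such that, for each fixed $\kappa\ge\kappa_0$, SAS satisfies $J(\hat\pi)\ge V_j-\epsilon$ whp. Whp it uses at most $N^{c+j}(\log N)^{j+5}$ samples if $j\ge0$, and at most $\log^2N$ samples if $j=-1$.*

The second result, proved in Appendix C, shows that no stair can be left early. It allows centralized learners that know $(\nu,f,P)$, see all actions and signals, and return correlated policies.

**Proposition 2.** *Let $j\ge-1$ and $\epsilon>0$. Every learner that uses at most $N^{c+j+1}/(\log N)^{j+4}$ samples satisfies $J(\hat\pi)\le V_j+\epsilon$ whp.*

Combining the propositions gives the main result.

**Theorem 1 (Optimal Learning Curve).** *Let $\alpha>0$ be a non-integer, and let*
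$$j=\max\{\lfloor\alpha\rfloor-c,\,-1\}.$$
*The best return attainable with $N^\alpha$ samples is asymptotically $V_j$. That is, for every $\epsilon>0$, SAS with a suitable $\kappa$ attains $V_j-\epsilon$ within this budget whp, and every learner within this budget attains at most $V_j+\epsilon$ whp.*

The theorem identifies what to share at each budget: policies that distinguish agents only through $P_{U_j}\Phi_i$ are as good as anything that can be learned. It also shows that the feedback shifts the staircase without changing its heights. For every target above $V_{-1}$ that some stair exceeds, averaging independent signals saves a factor $N$ over one team signal, and difference rewards save a factor $N^2$, up to logarithms.

**Corollary 1 (Integer Exponents).** *If the $f_s$ are real-analytic, there is a least $j^*$ with $V_{j^*}=V^*$. If $j^*\ge0$, then for every sufficiently small fixed $\epsilon$, an $\epsilon$-optimal policy requires $\tilde\Theta(N^{c+j^*})$ samples. If the $f_s$ are polynomials of degree at most $k$, where $k\geq 2$, then $j^*\le k-2$.*

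Parameter sharing exploits the fact that an action label tends to mean the same thing for different agents. Call a learner *label-blind* if the law of its return is unchanged when each agent's non-idle actions are separately permuted. Independent tabular softmax actors with symmetric initialization and a state-value critic are label-blind, whatever their stepsizes. Let $V_j^{\rm sym}$ be the staircase of the game in which the columns of $\Phi\sim\nu$ are permuted uniformly at random.

**Corollary 2 (Learning without Common Labels).** *In the setting of Theorem 1, the best return of a label-blind learner is asymptotically $V_j^{\rm sym}$.*

The corollaries are proved in Appendix D.

## 5 Examples

All examples have one state and $\gamma=0$.

**Coordination Game.** Take the game of [1] with Gaussian noise and the matching term normalized by $N$. The actions are $0,\dots,7$, and the mean local reward is
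$$r_i=(a_i-3.5)^2+\frac1N\sum_k1\{a_k=a_i\}.$$
Treat action $3$ as idle and use one-hot features. The team reward is a convex quadratic, maximized when everyone plays $0$ or everyone plays $7$. Thus $V_{-1}=V^*=13.25$.

After symmetrization, $Z(\{0\})$ is the segment between all agents idling and uniform play on the other seven actions. Hence $V_{-1}^{\rm sym}=42.75/7\approx6.11$, while $V_0^{\rm sym}=V^*$ by Corollary 1. With averaged rewards, sharing therefore needs polylogarithmically many samples, and the best label-blind learner needs $\tilde\Theta(N)$.

**Partial Sharing Beats Both Extremes.** Let $d=1$, $m=2$ and $\phi_i(1)=-\phi_i(2)=\chi_i$, where the hidden signs $\chi_i$ have mean $\mu\in(0,1)$. Let $f(z)=z^k$ with $k\geq3$.

Here $Z(\{0\})=[-\mu,\mu]$ and $f'(\mu)\ne0$, so $U_0=\mathbb R$. Symmetrization sets $\mu=0$, and then $U_j=\{0\}$ exactly when $j\le k-3$. This gives the following comparison.

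| Learner | Best limiting return | Samples |
|---|---|---|
| Fully shared | $\mu^k$ | $\tilde{\mathcal O}(1)$ |
| Label-blind | $1$ | $\tilde\Theta(N^{c+k-2})$ |
| SAS | $1$ | $\tilde\Theta(N^c)$ |

Now take $f(z)=e^{1-1/z^2}$, with $f(0)=0$. SAS still approaches return $1$ with $\tilde{\mathcal O}(N^c)$ samples. Since $V_j^{\rm sym}=0$ for all $j$, no label-blind learner obtains a positive limiting return with any polynomial budget.

**Many Stairs.** Let $\phi(1)=-\phi(2)$ be uniform on $\{\pm d^{-1/2}\}^d$. Then $Z(U)\subseteq U$ for every coordinate subspace $U$. For $f=\sum_{k=1}^dw_kz_k^{k+1}$, recursion (1) gives $U_j=\operatorname{span}(e_1,\dots,e_{j+1})$ for $j<d$. Rapidly increasing positive weights make all $d$ rises strict.

The degree alone does not determine the cost. For $f=z_1+z_1z_2+\dots+z_1\cdots z_d$, each coordinate reveals the next, so $U_0=\mathbb R^d$.

## 6 Conclusion

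We determined the optimal learning curve of smooth aggregative teams with hidden types, and showed that it is attained by starting from shared parameters and splitting on gradient disagreement. The results are asymptotic in $N$. The constants depend on the game and on $\epsilon$ and can be very large, so SAS establishes what is attainable rather than providing a practical method. Finite-$N$ bounds with good constants remain open, as do matching bounds for local signals other than difference rewards.

## References

[1] S. Zeng, T. Chen, A. Garcia, M. Hong. Learning to coordinate in multi-agent systems: A coordinated actor-critic algorithm and finite-time guarantees. arXiv:2110.05597.

[2] K. Zhang, Z. Yang, H. Liu, T. Zhang, T. Başar. Fully decentralized multi-agent reinforcement learning with networked agents. ICML, 2018.

[3] Z. Chen, Y. Zhou, R. Chen, S. Zou. Sample and communication-efficient decentralized actor-critic algorithms with finite-time analysis. ICML, 2022.

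[4] Q. Luo, X. Li. Finite-time analysis of fully decentralized single-timescale actor-critic. Preprint, 2022.

[5] L. M. Wang, P. Yang, L. Su. Collaborative yet personalized policy training: Single-timescale federated actor-critic. arXiv:2605.14423.

[6] R. Zhang, G. Zardini, A. Ozdaglar, J. Shamma, N. Li. Equilibrium selection for multi-agent reinforcement learning: A unified framework. arXiv:2406.08844.

[7] A. Maddux, R. Ouhamma, M. Kamgarpour. Finite-time convergence to an $\epsilon$-efficient Nash equilibrium in potential games. arXiv:2405.15497.

[8] D. Chen, Y. Li, Q. Zhang. Communication-efficient actor-critic methods for homogeneous Markov games. arXiv:2202.09422.

[9] J. G. Kuba et al. Trust region policy optimisation in multi-agent reinforcement learning. ICLR, 2022.

[10] F. Christianos, G. Papoudakis, A. Rahman, S. Albrecht. Scaling multi-agent reinforcement learning with selective parameter sharing. ICML, 2021.

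[11] S. G. Subramanian, P. Poupart, M. Taylor, N. Hegde. Multi type mean field reinforcement learning. AAMAS, 2020.

[12] W. Stone, J. Mani, L. Kozachkov. ShatterNet: Progress-dependent parameter sharing for multi-agent reinforcement learning. arXiv:2612.04531.

[13] Share first, specialize later: Temporal parameter sharing in multi-agent reinforcement learning. arXiv:2612.40061.

[14] W. U. Mondal, M. Agarwal, V. Aggarwal, S. Ukkusuri. On the approximation of cooperative heterogeneous multi-agent reinforcement learning using mean field control. JMLR, 2022.

[15] A. Agarwal, A. Agarwal, L. Masoero, J. Whitehouse. Multi-armed bandits with network interference. arXiv:2405.18621.

[16] X. Wang, H. Bastani, O. Bastani, Z. Ren. Learning to target with network interference. arXiv:2605.27794.

[17] B. Huang et al. Optimal gradient-based algorithms for non-concave bandit optimization. NeurIPS, 2021.

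[18] N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran. Statistical complexity and optimal algorithms for nonlinear ridge bandits. Annals of Statistics, 2024.

[19] G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.

[20] E. Abbe, E. Boix-Adserà, T. Misiakiewicz. SGD learning on neural networks: Leap complexity and saddle-to-saddle dynamics. COLT, 2023.

[21] Y. Dandi, F. Krzakala, B. Loureiro, L. Pesce, L. Stephan. How two-layer neural networks learn, one (giant) step at a time. JMLR, 2024.

[22] M. Hardt, E. Price. The noisy power method: A meta algorithm with applications. NeurIPS, 2014.

[23] A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.

[24] D. Wolpert, K. Tumer. Optimal payoff functions for members of collectives. Advances in Complex Systems, 2001.

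## Appendix A. Auxiliary Lemmas

Constants $C$ depend only on the game and $j$, and may change from line to line. Constants $C_\kappa$ may also depend on $\kappa$. We take $\kappa$ large in terms of the game and $j$. The notation $o(1)$ refers to $N\to\infty$ at fixed $\kappa$. The norm $\|\cdot\|_{C^3}$ is taken on the unit ball.

Let $\boldsymbol\Phi$ be the matrix that concatenates the active agents' types. Define
$$z(p)=\boldsymbol\Phi p/N,\qquad \Sigma=\boldsymbol\Phi R\boldsymbol\Phi^T/N.$$
The matrix $\Sigma$ measures the heterogeneity that remains within classes. Since $R$ is an orthogonal projection,
$$\|R\boldsymbol\Phi^Tu\|_N^2=u^T\Sigma u,\qquad \operatorname{tr}\Sigma\le m,$$
and splitting decreases $\Sigma$ in the semidefinite order.

Let $\Gamma=2\,\mathbb E[\operatorname{Cov}_a\phi(a)]$, where $a$ is uniform on $\{0,\dots,m\}$. Assumption 1 and $\phi(0)=0$ give $\Gamma\succ0$. By the law of large numbers, whp $\boldsymbol\Phi\boldsymbol\Phi^T/N\succeq I/C$, and the average of $2\operatorname{Cov}_a\phi_i(a)$ over each probe group is $\Gamma+o(1)$. Lemmas 1–3 condition on such types and on the past.

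**Lemma 1 (Derived Outputs).** *Let $v_k=n_0^{-1/2}\sum_i(\phi_i(a_i^1)-\phi_i(a_i^0))$, where the sum is over probe group $k$. Then*
$$\|g-D^lf[v_1,\dots,v_l]\|_{C^3}\le \frac{C}{\log N}\prod_{k}\|v_k\|,\qquad \Pr(\|v_k\|>x)\le2d\,e^{-x^2/C}.$$
*For each $r>0$ there is $\beta>0$ such that, for large $N$ and all unit vectors $\bar v_1,\dots,\bar v_l$, the event that $\|v_k-\bar v_k\|\le r$ for all $k$ has probability at least $\beta$.*

*Proof.* We have $\xi_b=\xi_0+\sum_kb_kv_k/\sigma$. Extend this formula to $b\in[0,1]^l$. The fundamental theorem of calculus gives
$$g(z)=\int_{[0,1]^l}D^lf[v_1,\dots,v_l](z+\xi_b)\,db.$$
Since $\|\xi_b\|\le j/\log N$, the first bound follows. The second is Hoeffding's inequality in each coordinate. Finally, the $v_k$ are independent and converge in law to $\mathcal N(0,\Gamma)$. This law has full support, so a finite net of the unit sphere gives the last claim. ∎

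**Lemma 2 (Gradient Estimates).** *Fix $g$ and put $K=1+\|g\|_{C^3}$. Suppose all action probabilities in $p$ are at least $1/(2\kappa)$. The error $E=Y(p)-\boldsymbol\Phi^T\nabla g(z(p))$ satisfies*
$$\|\mathbb E E\|_\infty\le \frac{CK}N,\qquad \operatorname{Cov}(E)\preceq\frac{C_\kappa K^2}{\log^2N}I.$$
*Moreover, $\|E\|_\infty\le C_\kappa K/\sqrt{\log N}$ with probability at least $1-1/N$.*

*Proof.* Let $z_{-i}$ be the contribution of the active agents other than $i$. In both cases of (3), the $(i,a)$ entry has mean
$$N\,\mathbb E\big[g(z_{-i}+\phi_i(a)/N)-g(z_{-i})\big].$$
We have $\|\mathbb Ez_{-i}-z(p)\|\le1/N$ and $\mathbb E\|z_{-i}-z(p)\|^2\le C/N$. Taylor's theorem gives the bias bound.

Put $W=K^2N^c\sigma^{2l}$. We claim that one copy of (3) has sub-Gaussian entries with variance proxy $C_\kappa W$, and covariance at most $C_\kappa WI$.

Suppose $c\ge1$. One agent changes $g$ by at most $CK/N$. By the bounded differences inequality, $N(\hat g(\boldsymbol a)-\hat g(\boldsymbol a'))$ is centered and sub-Gaussian with proxy $C(K^2N+N^c\sigma^{2l})\le CW$. The score factors in (3) are bounded by $2\kappa$, centered, and independent across agents. Their inner product with a unit vector therefore has fourth moment at most $C_\kappa$. Boundedness gives the claim for entries, and Cauchy–Schwarz gives it for the covariance.

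Suppose $c=0$. Given the actions, the observation noises are independent Gaussians of variance $C\sigma^{2l}$. The noiseless difference reward of agent $i$ is at most $CK$ in absolute value. It changes by at most $CK/N$ when another agent changes action. Hence, for a vector $w$, a change of action by agent $k$ changes the noiseless inner product of (3) with $w$ by at most
$$C_\kappa K\Big(\|w_k\|+\frac1N\sum_i\|w_i\|\Big).$$
The squares of these bounds sum to at most $C_\kappa K^2\|w\|^2$. The Efron–Stein inequality proves the claim.

Averaging the copies gives the covariance bound. A union bound over the entries gives the bound on $\|E\|_\infty$. ∎

The abandonment rule ensures that Lemma 2 applies to every estimate made by SAS.

**Lemma 3 (Amplification).** *Consider a test at a grid policy $p$, and put $z=z(p)$. Suppose that $\|g\|_{C^3}\le C$ and*
$$\max\big\{\|\Sigma^{1/2}\nabla g(z)\|,\ \|\Sigma^{1/2}\nabla^2g(z)\Sigma^{1/2}\|\big\}\ge2/\kappa.$$
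*For large $N$, the test splits with probability at least $1/10$.*

*Proof.* By Lemma 2, with probability $1-o(1)$ all errors in the test are $o(1)$ in sup norm. On this event, every estimate has $\|Y\|_\infty\le C+o(1)\le\kappa$. If the first norm in the hypothesis is at least $2/\kappa$, then $\|RY_*\|_N\ge2/\kappa-o(1)>\delta$, and the test splits.

Otherwise, put $B=\kappa\Sigma^{1/2}\nabla^2g(z)\Sigma^{1/2}$ and $\lambda=\|B\|\ge2$. Let $u$ be a unit eigenvector of $B$ whose eigenvalue has modulus $\lambda$. With $\dagger$ denoting the pseudoinverse, define
$$Q=(\Sigma^{1/2})^\dagger\boldsymbol\Phi R/\sqrt N,\qquad \omega_t=Qy_t/\sqrt N.$$
Then $QQ^T$ is the projection onto the range of $\Sigma$, and $\boldsymbol\Phi R/\sqrt N=\Sigma^{1/2}Q$. Since $Ry_t=y_t$,
$$z(p+y_t)=z+\Sigma^{1/2}\omega_t,\qquad \|\omega_t\|\le\|y_t\|_N.$$
Let $E_t$ and $E_*$ be the errors of $Y_t$ and $Y_*$. Taylor's theorem gives
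$$\omega_{t+1}=B\omega_t+r_t+e_t,\qquad \|r_t\|\le C\kappa\|\omega_t\|^2,\qquad e_t=\frac{\kappa Q(E_t-E_*)}{\sqrt N}.\tag{4}$$
Set $e_t=0$ after the test ends. Since $Q$ has rank at most $d$, Lemma 2 gives $\mathbb E\|e_t\|=o(N^{-1/2})$ uniformly in $t$.

Put $\eta=1/(4m\kappa\sqrt N)$, so that $\omega_0=\eta Q\zeta$. We have $\|Q^Tu\|=1$ and $\mathbb E\|Q\zeta\|^2\le d$. By the Paley–Zygmund and Markov inequalities, with probability at least $3/16-1/25-o(1)>1/10$, the sup-norm event holds together with
$$|\langle u,\omega_0\rangle|\ge\frac\eta2,\qquad\|\omega_0\|\le5\sqrt d\,\eta,\qquad\sum_{t\geq0}\lambda^{-t-1}\|e_t\|\le\frac\eta8.$$
Assume these bounds, and suppose that the test does not split.

Let $t^*$ be the first $t$ with $\lambda^t\eta>\kappa^{-3}$. For large $N$ we have $1\le t^*\le\log_2N$. We show by induction on $t\le t^*$ that $y_t$ is computed and
$$\|\omega_t-B^t\omega_0\|\le\lambda^t\eta/4.\tag{5}$$
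This is clear for $t=0$. If it holds for all $k<t$, then $\|\omega_k\|\le6\sqrt d\,\lambda^k\eta\le C\kappa^{-3}$ for these $k$. The vector $y_0$ always passes the abandonment check. For $t\ge2$,
$$\|y_{t-1}\|_\infty\le C\kappa\|\omega_{t-2}\|+o(1)\le\frac1{2m\kappa}.$$
So $y_t$ is computed. Unrolling (4) and using $\lambda^{t-1}\eta\le\kappa^{-3}$,
$$\lambda^{-t}\|\omega_t-B^t\omega_0\|\le C\kappa\eta^2\sum_{k<t}\lambda^{k-1}+\frac\eta8\le\Big(\frac C{\kappa^2}+\frac18\Big)\eta\le\frac\eta4.$$
This proves (5).

Projecting (5) on $u$ gives $\|y_{t^*}\|_N\ge\lambda^{t^*}\eta/4>\kappa^{-3}/4$. Hence
$$\|RY_{t^*-1}\|_N+\|RY_*\|_N>\kappa^{-4}/4>2\delta.$$
One of these two estimates triggers a split, a contradiction. ∎

**Lemma 4 (Realizing Aggregates).** *Fix a subspace $U$, a point $z\in Z(U)$ and $\theta>0$. There is a constant $L$, independent of $\kappa$ and $N$, such that whp every partition of the active agents admits a shared profile $p$ with*
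$$\|z(p)-z\|\le\theta+L\|\Sigma^{1/2}P_U\|.$$

*Proof.* Lipschitz maps into $\Delta$ are dense in $L^1$ among measurable maps into $\Delta$. Choose a Lipschitz $\pi$ with $\|\mathbb E[\Phi\pi(P_U\Phi)]-z\|\le\theta/2$. By the law of large numbers, whp the profile $p_i'=\pi(P_U\Phi_i)$ satisfies $\|z(p')-z\|\le\theta$. This event does not depend on the partition.

Let $\hat\Phi_i$ be the average type in the class of agent $i$, and set $p_i=\pi(P_U\hat\Phi_i)$. We have
$$\frac1N\sum_i\|P_U(\Phi_i-\hat\Phi_i)\|_F^2=\operatorname{tr}(P_U\Sigma P_U)\le d\,\|\Sigma^{1/2}P_U\|^2.$$
The Lipschitz bound and Cauchy–Schwarz now bound $\|z(p)-z(p')\|$ as required. ∎

## Appendix B. Proof of Proposition 1

**Step 1: Number of samples.** Each split multiplies the number of classes by at most $(C\kappa^6)^m$. There are therefore at most $C_\kappa$ classes and grid policies, $C_\kappa\log N$ tests, and $C_\kappa\log^2N$ gradient estimates.

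Since $\sigma^2\le2N\log N$, SAS requests at most $C_\kappa N^{c+j}(\log N)^{j+4}$ state visits when $j\ge0$. It requests at most $C_\kappa\log N$ visits when $j=-1$. By Assumption 2, each visit takes at most $C$ steps in expectation. Markov's inequality gives the stated sample bounds.

For $j=-1$, only Step 6 below is needed.

**Step 2: The cap on splits is not reached.** By Lemma 1, whp every probe vector has norm at most $\log\log N$. By Lemma 2 and a union bound, whp every estimate then has the form $Y=\boldsymbol\Phi^Tu+E$ with $\|E\|_\infty=o(1)$.

Suppose such an estimate causes a split, which changes $(R,\Sigma)$ to $(R',\Sigma')$. The bounds $\|Y\|_\infty\le\kappa$ and $\boldsymbol\Phi\boldsymbol\Phi^T/N\succeq I/C$ give $\|u\|\le C\kappa$. Also $\|RY\|_N>\delta$ and $\|R'Y\|_N\le\delta/4$. Since $\Sigma-\Sigma'\succeq0$,
$$\operatorname{tr}(\Sigma-\Sigma')\ge\frac{u^T(\Sigma-\Sigma')u}{\|u\|^2}\ge\frac{\delta^2}{C\kappa^2}=\frac1{C\kappa^{12}}.$$
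Initially $\operatorname{tr}\Sigma\le m$, so there are at most $C\kappa^{12}<\kappa^{13}$ splits. Thus whp the last sweep ends without a split.

**Step 3: What the last sweep certifies.** From now on, $\Sigma$ refers to the final partition. Let $A=D^lf[\bar v_1,\dots,\bar v_l]$, where $l\le j$ and the $\bar v_k$ are unit vectors. We claim that whp, for all such $A$ and all grid policies $p$,
$$\|\Sigma^{1/2}\nabla A(z(p))\|\le\frac4\kappa,\qquad\|\Sigma^{1/2}\nabla^2A(z(p))\Sigma^{1/2}\|\le\frac4\kappa.\tag{6}$$

Suppose a sweep starts with a partition that violates (6). Apply Lemma 1 with $r=1/(C\kappa)$. With probability at least some $\beta_\kappa>0$, the corresponding test draws a $g$ that satisfies the hypotheses of Lemma 3. The sweep therefore ends without a split with probability at most $(1-\beta_\kappa/10)^{\log N}=o(1)$. A union bound over the at most $\kappa^{13}$ sweeps proves the claim.

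Every shared profile is within $C/\kappa$ of a grid policy in sup norm. So (6) holds for all shared profiles, with $C/\kappa$ in place of $4/\kappa$.

**Step 4: Removing one factor of $\Sigma^{1/2}$.** Fix a shared profile $p$ and a unit vector $v$, and put $H=\nabla^2A(z(p))$. Write
$$v=\boldsymbol\Phi y/N,\qquad y=\boldsymbol\Phi^T(\boldsymbol\Phi\boldsymbol\Phi^T/N)^{-1}v,\qquad \|y\|_\infty\le C.$$
Decompose $y=Ry+\bar y$, where $\bar y$ is constant on classes.

For the first part, $\boldsymbol\Phi Ry/N=\Sigma^{1/2}\omega$ with $\|\omega\|\le\|y\|_N\le C$, as in the proof of Lemma 3. The second bound in (6) gives $\|\Sigma^{1/2}H\boldsymbol\Phi Ry/N\|\le C/\kappa$.

For the second part, put $t=\kappa^{-1/2}$. Let $p'$ mix $p$ with the uniform policy, giving the latter weight $t$. For a small constant $\beta>0$ independent of $\kappa$, the vector $p''=p'+\beta t\bar y$ is a valid shared profile. Taylor's theorem gives
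$$\nabla A(z(p''))-\nabla A(z(p'))=\beta t\,H\boldsymbol\Phi\bar y/N+\mathcal O(t^2).$$
Applying the first bound in (6) at $p'$ and $p''$ yields
$$\|\Sigma^{1/2}H\boldsymbol\Phi\bar y/N\|\le \frac{C}{\kappa t}+Ct\le C\kappa^{-1/2}.$$

Now $Hv=\nabla(D^{l+1}f[\bar v_1,\dots,\bar v_l,v])(z(p))$. Hence, for every shared profile $p$, all unit directions and all $0\le l\le j+1$,
$$\big\|\Sigma^{1/2}\nabla\big(D^lf[v_1,\dots,v_l]\big)(z(p))\big\|\le C\kappa^{-1/2}.\tag{7}$$

**Step 5: Following the recursion.** Call a subspace $U$ *learned* if, for every $\theta>0$ and all sufficiently large fixed $\kappa$, we have $\|\Sigma^{1/2}P_U\|\le\theta$ whp. The subspace $U^0=\{0\}$ is learned.

Suppose $U^k$ is learned. Choose a basis of $U^{k+1}$ consisting of vectors
$$u=\nabla(D^lf[v_1,\dots,v_l])(z),\qquad z\in Z(U^k),\quad l\le j+1.$$
Fix $\theta>0$. By Lemma 4, for large $\kappa$, whp each of these finitely many points $z$ is within $2\theta$ of $z(p)$ for some shared profile $p$. Smoothness and (7) then give $\|\Sigma^{1/2}u\|\le C\theta+C\kappa^{-1/2}$.

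The basis does not depend on $\theta$, $\kappa$ or $N$, so $U^{k+1}$ is learned. By induction, $U_j$ is learned.

**Step 6: Planning.** Let $(z_s)_{s\in\mathcal S}$ be an optimal stationary policy of the process that defines $V(U_j)$. Fix $\theta>0$. By Lemma 4 and rounding, for large $\kappa$, whp there are grid policies $p_s$ with $\|z(p_s)-z_s\|\le\theta$.

Under $p_s$ we have $\mathbb E\|z(\boldsymbol a)-z(p_s)\|\le N^{-1/2}$. The rewards and transition probabilities thus differ from those of $(z_s)$ by at most $C\theta+o(1)$. So the policy $(p_s)$ has return at least $V_j-C\theta-o(1)$.

The planning step estimates at most $C_\kappa$ rewards and transition vectors, each from $\lceil\log N\rceil$ samples of bounded variance. Whp all its errors are $o(1)$, so it loses $o(1)$ against the best assignment of grid policies to states. Choosing $\theta$ small completes the proof. ∎

## Appendix C. Proof of Proposition 2

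Put $U=U_j$ and $Z=Z(U)$, and let $T$ be the sample budget. Decompose each type as
$$\bar\Phi_i=\mathbb E[\Phi_i\mid P_U\Phi_i],\qquad \tilde\Phi_i=\Phi_i-\bar\Phi_i,$$
with columns $\bar\phi_i(a)$ and $\tilde\phi_i(a)$. Every $\tilde\phi_i(a)$ lies in $U^\perp$. Accordingly, $z(\boldsymbol a)=\bar z(\boldsymbol a)+h(\boldsymbol a)$ with $h(\boldsymbol a)\in U^\perp$. Let $\rho=C_1\sqrt{\log N/N}$ for a sufficiently large constant $C_1$.

**Step 1: Reduction to a bound on $h$.** The support function of $Z$ is $u\mapsto\mathbb E\max_a\langle u,\bar\phi(a)\rangle$. Therefore, whp,
$$\max_{\boldsymbol a}\operatorname{dist}(\bar z(\boldsymbol a),Z)\le\sup_{\|u\|\le1}\Big[\frac1N\sum_i\max_a\langle u,\bar\phi_i(a)\rangle-\mathbb E\max_a\langle u,\bar\phi(a)\rangle\Big]\le\rho.\tag{8}$$
The last inequality follows from Hoeffding's inequality on a $1/N$-net of the unit ball.

The optimal action values of the process that defines $V(U)$ extend to Lipschitz functions of $z$ on the unit ball. Its Bellman inequality therefore holds at any such $z$, with error at most $C\operatorname{dist}(z,Z)$. Summing along a trajectory gives
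$$J(\hat\pi)\le V_j+C\sum_s\mathbb E_{\boldsymbol a\sim\hat\pi(\cdot\mid s)}\operatorname{dist}(z(\boldsymbol a),Z).\tag{9}$$

After learning, draw $\boldsymbol a^s\sim\hat\pi(\cdot\mid s)$ for each state $s$. By (8), (9), boundedness and Markov's inequality, it suffices to prove that $h(\boldsymbol a^s)\to0$ in probability.

**Step 2: The case $j=-1$.** Compare the true run with a run in which $\Phi_i$ is replaced by an independent copy. If $c=0$, then $T=0$ and the two runs have the same law.

If $c\ge1$, the replacement changes each output by at most $C/N$. By Assumption 2, the Kullback–Leibler (KL) divergence between the transition laws is at most $C$ times the squared change in output. So each step contributes divergence at most $CN^{2-c}N^{-2}=CN^{-c}$. Since $T=o(N^c)$, Pinsker's inequality shows that the two runs are $o(1)$ apart in total variation, conditionally on all types and the copy.

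For $k\ne i$, the quantity $\langle\tilde\phi_i(a_i^s),\tilde\phi_k(a_k^s)\rangle$ has mean zero in the modified run, because that run is independent of the original $\Phi_i$. Its mean in the true run is therefore $o(1)$, uniformly in $i$ and $k$. Hence $\mathbb E\|h(\boldsymbol a^s)\|^2\le4/N+o(1)$.

**Step 3: For $j\ge0$, a typical action reveals little.** Let $w\in U^\perp$, and let $f$ be an output coordinate. Since $\mathcal J_j(z)\subseteq U$ for $z\in Z$, the function $\partial_wf$ and its derivatives up to order $j+1$ vanish on $Z$. By Taylor's theorem, for $x$ in a bounded set,
$$|\partial_wf(x)|\le C\|w\|\operatorname{dist}(x,Z)^{j+2},\qquad\|\nabla\partial_wf(x)\|\le C\|w\|\operatorname{dist}(x,Z)^{j+1}.\tag{10}$$

Call the game with types $\bar\Phi_i$ the *null game*. Assume (8), and consider a joint action with $\|h(\boldsymbol a)\|\le\rho$. Integrating (10) from $\bar z$ to $z$ gives
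$$|f(z)-f(\bar z)|\le C\rho^{j+3}.$$

For the difference rewards, abbreviate $\phi_i(a_i)$ to $\phi_i$, and put $x_t=z-t\phi_i/N$ and $\bar x_t=\bar z-t\bar\phi_i/N$. The means of agent $i$'s signal in the true and null games differ by
$$\int_0^1\Big[\langle\nabla f(x_t),\tilde\phi_i\rangle+\langle\nabla f(x_t)-\nabla f(\bar x_t),\bar\phi_i\rangle\Big]dt.$$
The vector $x_t-\bar x_t$ lies in $U^\perp$ and has norm at most $2\rho$. The segment between these points stays within $3\rho$ of $Z$. By (10), both terms are at most $C\rho^{j+2}$ in absolute value.

The one-step KL divergence between the two games, including the transition, is thus at most $CN^{2-c}\rho^{2j+6}$ if $c\ge1$. It is at most $CN\rho^{2j+4}$ if $c=0$. In every case it is at most
$$C(\log N)^{j+3}/N^{c+j+1}.\tag{11}$$

**Step 4: All actions are typical.** In the null game, conditionally on $(P_U\Phi_i)_i$, the learner's actions are independent of the $\tilde\Phi_i$. These are conditionally independent, centered and bounded. By Hoeffding's inequality, any given action of the learner has $\|h\|>\rho$ with probability at most $N^{-j-5}$. Since $T\le N^{j+3}$, whp none of its $T$ actions and none of the final draws $\boldsymbol a^s$ has $\|h\|>\rho$.

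Define a hybrid game that responds as the true game when $\|h(\boldsymbol a)\|\le\rho$, and as the null game otherwise. For types satisfying (8), the chain rule and (11) bound the KL divergence between the hybrid and null runs by $C/\log N$. By Pinsker's inequality, the hybrid run also has no action with $\|h\|>\rho$ whp.

The true and hybrid runs can be coupled to agree up to and including the first such action. Hence $\|h(\boldsymbol a^s)\|\le\rho$ for all $s$ whp in the true game, as required by Step 1. ∎

## Appendix D. Proofs of the Remaining Statements

**The limit $V^*$.** Apply (8) and (9) with $U=\mathbb R^d$, for which $h=0$. They show that the optimal $N$-agent return is at most $V^*+o(1)$ whp. For the converse, apply Lemma 4 with singleton classes, for which $\Sigma=0$, and compare returns as in Step 6 of Appendix B.

**Theorem 1.** If $j\ge0$, then $c+j<\alpha<c+j+1$. If $j=-1$, then $0<\alpha<c$. In both cases, for large $N$ the budget $N^\alpha$ lies between the sample bounds of Propositions 1 and 2. ∎

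**Corollary 1.** The subspaces $U_j$ increase with $j$, so they equal a fixed subspace $U$ for all large $j$. Since $0\in Z(U)$, every derivative of $\partial_wf$ vanishes at $0$ for $w\in U^\perp$. Analyticity gives $\partial_wf\equiv0$. For polynomials of degree at most $k$, the same conclusion holds with $U=U_{k-2}$, because $\partial_wf$ has degree at most $k-1$.

The outputs therefore depend only on $P_Uz$. Replacing a policy $\pi(\Phi)$ by $\mathbb E[\pi(\Phi)\mid P_U\Phi]$ preserves $P_Uz$, so $V(U)=V^*$. For $\epsilon<(V^*-V_{j^*-1})/2$, the sample complexity follows from Proposition 1 at level $j^*$ and Proposition 2 at level $j^*-1$. ∎

**Corollary 2.** A label-blind learner has the same law of return in the original and symmetrized games, so Proposition 2 bounds its return by $V_j^{\rm sym}+\epsilon$ whp. Conversely, let each agent privately permute its non-idle actions uniformly at random, and then run SAS. This learner is label-blind and faces the symmetrized game. By Proposition 1, it attains $V_j^{\rm sym}-\epsilon$ whp. ∎
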